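\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,xspace}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\usepackage{thm-restate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{question}[theorem]{Question}

\newcommand{\CI}{\textsf{CI}\xspace}
\newcommand{\DT}{\textsf{DT}\xspace}
\newcommand{\DTS}{\textsc{DTS}\xspace}
\newcommand{\DTD}{\textsc{DTD}\xspace}
\newcommand{\DTSO}{\textsc{DTSO}\xspace}
\newcommand{\DTDO}{\textsc{DTDO}\xspace}
\newcommand{\NPoly}{$\mathsf{NP}\subseteq\mathsf{coNP}/\mathsf{poly}$\xspace}
\newcommand{\dm}{\delta_{max}}
\newcommand{\Dm}{D_{max}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
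\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\far}{far}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\wit}{wit}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\hs}{hs}
\DeclareMathOperator{\dep}{dep}

\title{Learning Shallow Decision Trees Has a Polynomial Kernel,\\
Learning Small Ones Does Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far a training set can be reduced in polynomial time without changing whether it has a decision tree of depth $d$, or of size $s$. Let $\dm$ be the largest number of features in which two differently labeled examples differ, and let $\Dm$ be the domain size. Gahlawat and Zehavi raised the problem of kernelization for constant $\dm$, in analogy with \textsc{Hitting Set} of bounded arity. We show that depth and size have opposite answers.

For depth, with up to $t$ outliers allowed, we compute an equivalent subset of $(d+t+\Dm)^{2^{\Oh(\dm)}}$ examples, however many features there are. This is a polynomial kernel for every fixed $\dm$. Its degree must be exponential in $\dm$, unless \NPoly. We also show that deciding whether a tree of depth $d$ exists needs a double-exponential dependence on $d+\dm$, unless $\mathsf{FPT}=\mathsf{W[1]}$. For size, we rule out polynomial compressions for constant $\dm$, unless \NPoly, both for the parameter $s$ on Boolean data and for $s$ plus the number of features. The last result answers an open question of Gahlawat and Zehavi.
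\end{abstract}

\section{Introduction}

A decision tree is easy to interpret when it has few tests, or when it reaches each decision after few tests. Finding such a tree for given data is $\mathsf{NP}$-hard~\cite{HR,OS}, so one would like to shrink the data before starting an exact search. \emph{Kernelization} makes this wish precise. It asks for a polynomial-time algorithm that replaces the input by an equivalent one whose size is bounded, preferably polynomially, in a chosen parameter.

The input is a \emph{classification instance} (\CI) $E$, a set of positive and negative examples over a set $F$ of ordered features. The problem \DTS (resp., \DTD) asks for a \emph{decision tree} (\DT) of size at most $s$ (resp., depth at most $d$) that classifies $E$. In the variants \DTSO and \DTDO, the tree may misclassify $t$ examples, called \emph{outliers}. The two standard parameters of the data are $\Dm$, the largest number of values taken by one feature, and $\dm$, the largest number of features on which a positive and a negative example differ. The latter is small on many benchmark data sets~\cite{OS}. Formal definitions are in Section~\ref{S:prelim}.

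Both \DTS and \DTD contain \textsc{Hitting Set}, with $\dm$ in the role of the arity~\cite{OS}. For arity $r$ and solution size $k$, the sunflower lemma reduces \textsc{Hitting Set} to $k^{\Oh(r)}$ sets, regardless of the size of the universe~\cite{FG}, and a degree linear in $r$ is necessary~\cite{DvM}. We determine whether decision tree learning has a kernel of this kind.

\medskip
\noindent\textbf{Previous Work.}
Ordyniak and Szeider~\cite{OS} proved that \DTS and \DTD are fixed-parameter tractable in $s+\dm+\Dm$ and $d+\dm+\Dm$, respectively. Eiben et al.~\cite{EOPS} removed $\Dm$ from both parameters, and Kobourov et al.~\cite{Kob} studied the role of $|F|$. For \DTS, the witness trees of Komusiewicz et al.~\cite{KKSS}, as refined by Staus et al.~\cite{Witty}, give running time $(\dm\Dm\log s)^s$ times a polynomial. Depth is handled in this line of work through the bound $s\le 2^d$, which leads to time bounds that are double-exponential in $d$.

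Our starting point is the work of Gahlawat and Zehavi~\cite{GZ}. They extended the tractability results to \DTSO and \DTDO, with $t$ as an additional parameter, and studied kernelization. They observed that polynomial kernels are unlikely when $\dm$ is unbounded, and therefore turned to constant $\dm$. There they showed that every instance already has size polynomial in $|F|+\Dm$, and that \DTD has no polynomial compression in $d+|F|$ unless \NPoly. They asked whether \DTS has a polynomial kernel in $s+|F|$ for constant $\dm$~\cite[Question~6.1]{GZ}. To our knowledge, no polynomial kernel of size independent of $|F|$ was known in this setting.

\medskip
\noindent\textbf{Our Contribution.}
Our main result is such a kernel for depth. It allows outliers, and it consists of original examples.

\begin{restatable}{theorem}{Kernel}\label{th:kernel}
Given an instance $(E,d,t)$ of \DTDO, one can compute in polynomial time a set $E'\subseteq E$ with
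\[
|E'|\le (d+t+\Dm)^{2^{\Oh(\dm)}}
\]
such that $(E,d',t')$ and $(E',d',t')$ are equivalent for all $d'\le d$ and $t'\le t$. Hence, for every fixed $\dm$, \DTDO has a polynomial kernel parameterized by $d+t+\Dm$. Moreover, \DTDO can be solved in time $(d+t+\Dm)^{2^{\Oh(\dm)}d}+\|E\|^{\Oh(1)}$.
\end{restatable}

For Boolean data with constant $\dm$, the theorem says that the absence of a tree of depth $d$ is always witnessed by polynomially many (in $d$) examples. It also solves \DTD on such data in time $2^{\Oh(d\log d)}$ plus a polynomial.

The sunflower argument alone does not give this. A large sunflower of equally labeled examples forces a tree to classify its core correctly. But an example containing that core cannot simply be discarded, because the tree may test one of its other features and send it into a different branch. Keeping examples for those branches introduces new features, which open new branches, and so on. We stop this process after two rounds. The branch opened by a feature of the second round is replaced by a simplified \emph{copy of its sibling branch}. Such copying does not increase the depth.

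The degree of our kernel is exponential in $\dm$, in contrast to the linear degree for \textsc{Hitting Set}. This cannot be avoided.

\begin{restatable}{theorem}{Degree}\label{th:degree}
Let $K\ge1$ be an integer and let $\varepsilon>0$. Unless \NPoly, \DTD on Boolean instances with $\dm\le 28K+18$ has no compression of size $\Oh(d^{2^K-\varepsilon})$.
\end{restatable}

So the optimal degree is $2^{\Theta(\dm)}$. The same construction also bounds the running time from below.

\begin{restatable}{theorem}{Time}\label{th:time}
Unless $\mathsf{FPT}=\mathsf{W[1]}$, \DTD cannot be solved in time $2^{2^{o(d+\dm)}}\cdot\|E\|^{\Oh(1)}$, even on Boolean instances.
\end{restatable}

In particular, neither $\dm^{2^{o(d)}}$ nor $2^{2^{o(\dm)}d^{\Oh(1)}}$ is an achievable parameter dependence. Few problems in $\mathsf{NP}$ are known to have double-exponential lower bounds; see~\cite{CPP,Fou,PS} for examples under the Exponential Time Hypothesis.

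Copying a subtree is expensive when size is measured, and we show that the answer for size is indeed different.

\begin{restatable}{theorem}{Size}\label{th:size}
Unless \NPoly, \DTS has no polynomial compression
\begin{enumerate}
\item[(i)] parameterized by $s$, even on Boolean instances with $\dm\le8$;
\item[(ii)] parameterized by $s+|F|$, even when $\dm\le10$.
\end{enumerate}
\end{restatable}

Part~(ii) answers the question of~\cite{GZ}. For a sufficiently large constant $\dm$, the existence of polynomial kernels is now settled for every pair of the remaining parameters:

\begin{center}
\begin{tabular}{l|l|l}
Parameter & \DTD & \DTS\\\hline
$|F|+\Dm$ & yes~\cite{GZ} & yes~\cite{GZ}\\
($d$ or $s$) $+\,\Dm$ & yes (Theorem~\ref{th:kernel}) & no (Theorem~\ref{th:size})\\
($d$ or $s$) $+\,|F|$ & no~\cite{GZ} & no (Theorem~\ref{th:size})
\end{tabular}
\end{center}

\section{Preliminaries}\label{S:prelim}

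We write $[n]=\{1,\dots,n\}$, and $A+x$ for $A\cup\{x\}$.

\medskip
\noindent\textbf{Classification Problems.}
A \CI $E=E^+\cup E^-$ consists of two disjoint finite sets of vectors in $\mathbb{Z}^F$, its positive and negative \emph{examples}. Its encoding length is $\|E\|$. The \emph{support} of a vector $e$ is $\supp(e)=\{f\in F: e(f)\neq0\}$. A \CI is \emph{Boolean} if all values lie in $\{0,1\}$, and then we identify vectors with their supports.

\medskip
\noindent\textbf{Decision Trees.}
A \DT $T$ is a rooted binary tree whose leaves are labeled positive or negative. Every other node is a \emph{test}, with a feature $f$ and a threshold $\lambda$. It sends a vector $e$ left if $e(f)\le\lambda$ and right otherwise. An example is an \emph{outlier} if it reaches a leaf with the wrong label, and $T$ \emph{classifies} $E$ if there are no outliers. The \emph{size} of $T$ is its number of tests. The \emph{depth} $\dep(T)$ is the largest number of tests on a root-to-leaf path. The subtree rooted at $v$ is $T_v$. On Boolean data we may assume that each test asks for the value of its feature, and we speak of the \emph{answers} $0$ and $1$.

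\begin{center}
\fbox{\parbox{0.93\textwidth}{\DTDO (resp., \DTSO)\\
\textbf{Input:} A \CI $E$ and integers $d,t\ge0$ (resp., $s,t\ge0$).\\
\textbf{Question:} Does some \DT of depth at most $d$ (resp., size at most $s$) have at most $t$ outliers in $E$?}}
\end{center}
The problems \DTD and \DTS are the cases $t=0$.

The \emph{near} child of a test is the one to which it sends the zero vector. The other is its \emph{far} child. For a node $v$, let $\far(v)$ be the set of features of those tests at which the path from the root to $v$ takes the far child. Every vector $e$ reaching $v$ satisfies $\far(v)\subseteq\supp(e)$. To \emph{bypass} a test is to delete it together with its far subtree, letting its near child take its place.

\medskip
\noindent\textbf{Parameterized Complexity.}
A \emph{compression} of size $g$ maps, in polynomial time, an instance with parameter $k$ to an equivalent instance of some problem, of length at most $g(k)$. It is a \emph{kernel} if the two problems coincide. An \emph{OR-cross-composition} maps $N$ instances of a problem, in time polynomial in their total length, to one instance of a parameterized problem that is a Yes-instance iff some input is. The inputs may be assumed to share polynomially bounded quantities, such as their number of variables. We use the following result, which builds on~\cite{DvM}.

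\begin{proposition}[Bodlaender, Jansen and Kratsch~\cite{BJK}]\label{P:comp}
Suppose that $\mathsf{NP}\not\subseteq\mathsf{coNP}/\mathsf{poly}$ and that an $\mathsf{NP}$-hard problem OR-cross-composes into $\Pi$. Let $k$ be the output parameter for $N$ inputs of length at most $n$. If $k\le(n+\log N)^{\Oh(1)}$, then $\Pi$ has no polynomial compression. If $k=\Oh(N^{1/r}n^{\Oh(1)})$ for a constant $r>0$, then $\Pi$ has no compression of size $\Oh(k^{r-\varepsilon})$ for any $\varepsilon>0$.
\end{proposition}

\textsc{Multicolored Clique} asks whether a graph with vertex partition $U_1,\dots,U_k$ has a clique with one vertex in each part. It is $\mathsf{W[1]}$-hard parameterized by $k$~\cite{Book}. As usual when working with $\mathsf{FPT}\ne\mathsf{W[1]}$, the $o(\cdot)$ in Theorem~\ref{th:time} is effective, that is, the rate of convergence is computable.

\section{A Polynomial Kernel for \DTDO}\label{S:kernel}

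Let $(E,d,t)$ be an instance of \DTDO. We may assume that both labels occur. Then any two examples differ in at most $\Delta=2\dm$ features. After a translation, one example is the zero vector, so every example has a support of size at most $\Delta$. Put $h=d+t+1$.

\subsection{Hard Points and Representatives}

This step adapts the sunflower kernel for \textsc{Hitting Set}~\cite{FG}. A \emph{point} is a vector together with a label. For points $r$ and $e$, write $r\preceq e$ if they have the same label and $r$ is obtained from $e$ by setting some coordinates to $0$. Write $r\prec e$ if, in addition, $r\ne e$.

We extend $E$ to a set $W$ of points, some of which are \emph{hard}. Start with $W=E$ and no hard points. Process all points $c$ such that $c\prec e$ for some $e\in E$, in order of non-increasing support size. For each $c$, greedily collect a family $\mathcal{F}_c$ of points $e\in W$ with $c\prec e$ whose \emph{petals} $\supp(e)\setminus\supp(c)$ are pairwise disjoint. Stop when the family is maximal or has $h$ members. If it has $h$ members, put $c$ into $W$ (if it is not there yet) and declare it hard.

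Hard points have weight $\infty$. The other points of $W$ are examples of $E$ and have weight~$1$. For $X\subseteq W$, let $\cost(T,X)$ be the total weight of the points of $X$ that $T$ misclassifies. For $c\in W$, let $\wit(c)=\bigcup_{e\in\mathcal{F}_c}\wit(e)$ if $c$ is hard, and $\wit(c)=\{c\}$ otherwise. Then $\wit(c)\subseteq E$ and $|\wit(c)|\le h^\Delta$.

\begin{lemma}\label{L:hard}
Let $c$ be hard. Every \DT of depth at most $d$ with at most $t$ outliers in $\wit(c)$ classifies $c$ correctly.
\end{lemma}
\begin{proof}
We use downward induction on $|\supp(c)|$. The path of $c$ tests at most $d$ features, so at least $t+1$ members of $\mathcal{F}_c$ reach the same leaf as $c$. If one of them is hard, it is classified correctly by induction. Otherwise they are $t+1$ distinct examples of $\wit(c)$, and again one is classified correctly. So the leaf has the label of $c$.
\end{proof}

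For $P\subseteq F$, let $W[P]=\{e\in W:P\subseteq\supp(e)\}$. Let $M(P)$ be the set of those $e\in W[P]$ for which no hard $r\in W[P]$ satisfies $r\prec e$. Every $e\in W[P]$ has a \emph{$P$-representative}, by which we mean a point $r\in M(P)$ such that either $r=e$, or $r\prec e$ and $r$ is hard. Note that $r$ agrees with $e$ on $P$.

\begin{lemma}\label{L:M}
For every $P\subseteq F$, we have $|M(P)|\le2(1+h\Delta\Dm)^\Delta$.
\end{lemma}
\begin{proof}
For a point $c$ with $P\subseteq\supp(c)$ and $|\supp(c)|\le\Delta$, let $n(c)$ be the number of $e\in M(P)$ with $c\preceq e$. We show $n(c)\le(1+h\Delta\Dm)^{\Delta-|\supp(c)|}$ by downward induction on $|\supp(c)|$.

If $c$ is hard, or if no $e\in W$ satisfies $c\prec e$, then $n(c)\le1$. Otherwise $c$ was processed, at a time when $W$ already contained all its points of larger support, and $\mathcal{F}_c$ is maximal. Hence every $e\in W$ with $c\prec e$ is nonzero on one of the at most $h\Delta$ features in the petals of $\mathcal{F}_c$. So $c'\preceq e$ for one of at most $h\Delta\Dm$ points $c'$ that have one more nonzero coordinate than $c$. This gives the inductive step.

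The lemma follows by summing $n(c)$ over the at most $2\Dm^{|P|}$ points $c$ that have support $P$ and whose values occur in $E$.
\end{proof}

For a family $\cP$ of feature sets, let $\Phi(\cP)$ be the union of the supports of all points in $\bigcup_{P\in\cP}M(P)$. With $q=2\Delta(1+h\Delta\Dm)^\Delta$, we have $|\Phi(\cP)|\le q|\cP|$.

\subsection{Construction}

For $G\subseteq F$ and $j\ge0$ with $|G|+j\le\Delta$, let
\[
W(G,j)=\{e\in W[G]:|\supp(e)|\le|G|+j\}.
\]
We define a family $\cP(G,j)$ of supersets of $G$ by recursion on $j$. Let $\cP(G,0)=\{G\}$. For $j\ge1$, the features of the first and the second round are
\begin{equation}\label{eq:SR}
S=\Phi\big(\cP(G,j-1)\big)\setminus G,
\qquad
R=\Big(\bigcup_{x\in S}\Phi\big(\cP(G+x,j-1)\big)\Big)\setminus(G\cup S),
\end{equation}
and we put
\[
\cP(G,j)=\cP(G,j-1)\ \cup\ \bigcup_{x\in S}\cP(G+x,j-1)\ \cup\ \{P+x:P\in\cP(G,j-1),\ x\in R\}.
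\]
Note that $G\in\cP(G,j)$ for all $j$.

\begin{observation}\label{O:count}
$|\cP(G,j)|\le(2q)^{3^j}$.
\end{observation}
\begin{proof}
Let $p_j=\max_G|\cP(G,j)|$, and write $p=p_{j-1}$. Then $|S|\le qp$ and $|R|\le q^2p^2$, so $p_j\le p+qp^2+q^2p^3\le3q^2p^3$. Thus $2qp_j\le(2qp_{j-1})^3$, and $p_0=1$.
\end{proof}

The kernel is the set
\[
E'=\bigcup_{e\in Y}\wit(e),\qquad\text{where}\qquad Y=\bigcup_{P\in\cP(\emptyset,\Delta)}M(P).
\]

\subsection{Normalizing a Decision Tree}

A \DT is \emph{$(G,j)$-normal} if $G\cup\far(l)\in\cP(G,j)$ for each of its leaves $l$. A set $B$ of points is \emph{$G$-stable} if it is closed under setting coordinates outside $G$ to $0$. For a node $v$ of a tree $T$, let $B_v$ be the set of points of $B$ that reach $v$. Setting a coordinate to $0$ never moves a vector from the near to the far side of a test, so we have the following.

\begin{observation}\label{O:stable}
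The set of all points that reach a node $v$ is $\far(v)$-stable. If $B$ is $G$-stable, then $B_v$ is $(G\cup\far(v))$-stable.
\end{observation}

The next lemma is the main step. It turns a tree that is good on the representatives into a tree that is good on all points.

\begin{lemma}\label{L:normal}
Suppose that $M(P)\subseteq Y$ for all $P\in\cP(G,j)$, and let $B$ be $G$-stable. For every \DT $T$ there is a $(G,j)$-normal \DT $T'$ such that $\dep(T')\le\dep(T)$ and
\[
\cost\big(T',W(G,j)\cap B\big)\le\cost\big(T,Y\cap W(G,j)\cap B\big).
\]
\end{lemma}
\begin{proof}
We use induction on $j$. For $j\ge1$, let $S$ and $R$ be as in~\eqref{eq:SR}. For $j=0$, let $S=R=\emptyset$; the argument then makes no use of the induction hypothesis. Throughout, $T_v$ and $B_v$ refer to the original tree $T$.

The \emph{trunk} of $T$ consists of the nodes $v$ with $\far(v)\subseteq G$. To obtain $T'$, we treat every trunk test $v$ whose feature $x$ lies outside $G$. Let $v_0$ be its near child, which is in the trunk, and let $v_1$ be its far child, which is not.
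\begin{enumerate}
\item[(a)] If $x\in S$, apply the induction hypothesis to $(G+x,j-1)$, $B_{v_1}$ and $T_{v_1}$. Make the resulting tree $T^v$ the new far subtree of $v$.
\item[(b)] If $x\in R$, apply the induction hypothesis to $(G,j-1)$, $B_{v_0}$ and the \emph{near} subtree $T_{v_0}$. Make the resulting tree $T^v$ the new \emph{far} subtree of $v$.
\item[(c)] Otherwise, bypass $v$.
\end{enumerate}
The hypothesis applies by Observation~\ref{O:stable}, and because the families involved are contained in $\cP(G,j)$. The depth does not increase. By the definition of $\cP(G,j)$, the tree $T'$ is $(G,j)$-normal.

Let $X=W(G,j)\cap B$. We may assume that $\cost(T,Y\cap X)$ is finite. We will use the following fact.
\begin{quote}
$(*)$ Let $e\in X$ reach, in $T'$, a trunk node $v$ that was not bypassed. Let $r\in W[G]$ satisfy $r\preceq e$ and $\supp(r)\subseteq G\cup S\cup R$. Then $r\in X$, and $r$ reaches $v$ in $T$.
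\end{quote}
Indeed, $r$ agrees with $e$ on $G$, so $r\in X$ and both points behave alike at tests on $G$. At the other retained tests above $v$, the point $e$ takes the near child, and hence so does $r$. At a bypassed test, $r$ has value $0$ and takes the near child. This proves $(*)$.

Now let $e\in X$ be misclassified by $T'$, at a leaf $l$. There are three cases.

\smallskip
\noindent\emph{Case 1: $l$ is in the trunk.}
Let $r$ be a $G$-representative of $e$. Then $r\in Y$ and $\supp(r)\subseteq G\cup S$. The inclusion holds for $j\ge1$ because $G\in\cP(G,j-1)$, and for $j=0$ because $\supp(e)=G$. By $(*)$, the point $r$ lies in $Y\cap X\cap B_l$, and so $T$ misclassifies it. Hence $r$ is not hard, and $r=e$. The points $e$ of this case with leaf $l$ therefore have total weight at most $\cost(T,Y\cap X\cap B_l)$.

\smallskip
\noindent\emph{Case 2: $l$ is in a tree $T^v$ inserted by (a).}
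The induction hypothesis gives
\begin{equation}\label{eq:a}
\cost\big(T^v,W(G+x,j-1)\cap B_{v_1}\big)\le\cost(T,Y\cap X\cap B_{v_1})<\infty.
\end{equation}
Let $P=(G+x)\cup\far(l)$, with $\far(l)$ taken within $T^v$, and let $r$ be a $P$-representative of $e$. Since $P\in\cP(G+x,j-1)$, we have $\supp(r)\subseteq G\cup S\cup R$. By $(*)$ and $r(x)=e(x)$, we get $r\in W(G+x,j-1)\cap B_{v_1}$. By Observation~\ref{O:stable}, $T^v$ sends $r$ to $l$ and so misclassifies it. By~\eqref{eq:a}, $r$ is not hard, and $r=e$. The points $e$ of this case with node $v$ are therefore all counted on the left of~\eqref{eq:a}. Their total weight is at most $\cost(T,Y\cap X\cap B_{v_1})$.

\smallskip
\noindent\emph{Case 3: $l$ is in a tree $T^v$ inserted by (b).}
We show that this is impossible. The induction hypothesis gives
\begin{equation}\label{eq:b}
\cost\big(T^v,W(G,j-1)\cap B_{v_0}\big)\le\cost(T,Y\cap X\cap B_{v_0})<\infty.
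\end{equation}
Let $P=G\cup\far(l)$, with $\far(l)$ taken within $T^v$, and let $r$ be a $P$-representative of $e$. Since $P\in\cP(G,j-1)$, we have $\supp(r)\subseteq G\cup S$, and hence $r(x)=0$. On the other hand $e(x)\neq0$, because $e$ takes the far child at $v$. So $r\prec e$, the point $r$ is hard, and $r\in W(G,j-1)$. By $(*)$ and $r(x)=0$, we have $r\in B_{v_0}$. But $T^v$ sends $r$ to $l$ by Observation~\ref{O:stable}, which contradicts~\eqref{eq:b}.

\smallskip
The sets $B_l$ of Case~1 and $B_{v_1}$ of Case~2 are pairwise disjoint. Adding up the bounds gives $\cost(T',X)\le\cost(T,Y\cap X)$.
\end{proof}

We can now prove our main theorem.

\Kernel*
\begin{proof}
A solution for $E$ is also one for $E'\subseteq E$. Conversely, let $T$ have depth at most $d'\le d$ and at most $t'\le t$ outliers in $E'$. By Lemma~\ref{L:hard}, $T$ classifies all hard points of $Y$ correctly. The other points of $Y$ belong to $E'$, so $\cost(T,Y)\le t'$. Apply Lemma~\ref{L:normal} with $G=\emptyset$, $j=\Delta$, and $B$ the set of all points. We obtain a tree $T'$ of depth at most $d'$ with $\cost(T',W)\le t'$. Since $E\subseteq W$, it has at most $t'$ outliers in $E$.

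By Lemma~\ref{L:M} and Observation~\ref{O:count}, $|E'|\le\beta$, where
\[
\beta=(2q)^{3^\Delta}q\,h^\Delta=(d+t+\Dm)^{2^{\Oh(\dm)}}.
\]
At most $2^\Delta|E|$ points are processed to build $W$, and the whole construction takes time polynomial in $\|E\|+\beta$. If $|E|\le\beta$ we return $E$ itself, so the time is polynomial, with a degree independent of $\dm$.

To obtain a kernel, delete the features that vanish on $E'$, which leaves at most $\Delta\beta$ features, and replace the values of each feature by their ranks. To solve the kernel, try each of the at most $\Delta\beta\Dm$ tests at the root, and recursively minimize the number of outliers on both sides. This makes $\Oh((2\Delta\beta\Dm)^d)$ recursive calls.
\end{proof}

\section{Lower Bounds for \DTD}\label{S:depth}

All features in this section are Boolean. We build a gadget in which a tree must find one feature, among very many, that is known to be $0$. Each level of the gadget roughly squares the number of candidates, while it adds only a constant to the number of tests needed and to $\dm$.

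\subsection{Colored Instances}

It is convenient to work with more than two labels. A \emph{colored instance} with $c\ge2$ colors is a set of pairs $(A,i)$, where $A$ is a set of features and $i\in[c]$. The same set may occur with several colors. A color is \emph{missing} at a node of a tree if no pair of that color reaches the node. A tree \emph{solves} the instance if some color is missing at every leaf.

\begin{lemma}\label{L:colors}
Let $\cI$ be a colored instance with $c$ colors and sets of size at most $w$, and let $m\ge1$. We can construct a Boolean instance $(E,d)$ of \DTD that is a Yes-instance iff a tree of depth at most $m$ solves $\cI$, with either of the following guarantees:
\begin{enumerate}
\item[(i)] $d\le2c(m+1)$ and $\dm\le2w+2$, in time polynomial in $\|\cI\|+c+m$;
\item[(ii)] $d=2m+1$ and $\dm\le2w+c$, in time polynomial in $\|\cI\|+(m+1)^c$.
\end{enumerate}
\end{lemma}
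\begin{proof}
Let $\hs(\cdot)$ denote the minimum size of a hitting set. We need a number $b$ and families $H_1,\dots,H_c$ of nonempty sets of new features such that, for every $i$,
\[
\hs(H_i)\ge b,\qquad \hs\Big(\bigcup_{j\ne i}H_j\Big)\le b,\qquad \hs\Big(\bigcup_{j}H_j\Big)>b+m.
\]

For (i), take $2c$ groups of $m+1$ features, and call groups $2j-1$ and $2j$ the $j$th couple. Let $H_i$ consist of all pairs of features from different groups, except the pairs inside a couple other than the $i$th. A set containing no member of $H_i$ lies in one group or in one of those other couples. Hence $b=(2c-2)(m+1)$ works.

For (ii), take $c$ groups of $m+1$ features. Let $H_i$ consist of the sets formed by one feature from each group other than the $i$th. A set hits $H_i$ iff it contains a whole group other than the $i$th. Hence $b=m+1$ works.

For each $(A,i)\in\cI$, let $A$ be a positive example, and let $A\cup X$ be a negative example for every $X\in H_i$. Put $d=m+b$. Given a tree that solves $\cI$, extend each leaf at which color $i$ is missing by testing a minimum hitting set of $\bigcup_{j\neq i}H_j$. The label is negative as soon as an answer is $1$, and positive if all answers are $0$. The new tree classifies $E$.

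Conversely, let $T$ classify $E$ with depth at most $d$, and obtain $T_0$ by bypassing all tests on new features. Suppose that $(A,i)$ reaches a leaf $l$ of $T_0$. Then $l$ is positive, so the new features on the path to $l$ in $T$ hit $H_i$. There are thus at least $b$ of them, and $l$ has depth at most $m$ in $T_0$. There are at most $b+m$ of them, so some color is missing at $l$. Finally, cutting $T_0$ off at depth $m$ creates only leaves that no pair reaches.
\end{proof}

\subsection{Towers}

A \emph{tower} of height $K\ge1$ consists of disjoint sets of features $V_0,\dots,V_K$, its \emph{levels}. Every $z\in V_k$ with $k\ge1$ has eight distinct \emph{inputs} in $V_{k-1}$. A set of tower features is \emph{closed} if it contains $z$ whenever it contains all inputs of $z$. Let $\cl(Q)$ be the smallest closed superset of $Q$. The closure rule is the one in pebbling formulas~\cite{BW}, and our use of unbalanced expanders between levels is in the spirit of~\cite{Raz}.

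\begin{observation}[Descent]\label{O:descent}
For every $z\in V_k$ there is a tree of depth at most $7k$, each of whose leaves names some $y\in V_0$, such that every closed set that omits $z$ also omits the feature named at its leaf.
\end{observation}
\begin{proof}
For $k=0$, name $z$. Otherwise test seven inputs of $z$ in turn, and recurse from the first one answered $0$. If all answers are $1$, recurse from the eighth input.
\end{proof}

For $\gamma\in\{0,1,2\}$, a closed set $A$ is \emph{$\gamma$-light} if $|A\cap V_k|\le\gamma+7(K-k)$ for all $k$. Let $\cA_\gamma$ be the family of $\gamma$-light sets of the form $\cl(Q)$ with $|Q|\le\gamma+7K$. Then $\cA_0\subseteq\cA_1\subseteq\cA_2$.

\begin{lemma}\label{L:tower}
Given integers $K\ge1$ and $\rho\ge2$, in time $\rho^{\Oh(2^K)}$ we can construct a tower with $|V_k|=2^{10}(7K+2)\rho^{2^k}$, and list the families $\cA_\gamma$, so that the following hold.
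\begin{enumerate}
\item[(a)] If $\cl(Q)$ is $\gamma$-light and $|Q|<\gamma+7K$, then $\cl(Q+y)\in\cA_\gamma$ for every $y\in V_0$.
\item[(b)] Every member of $\cA_\gamma$ has at most $14K+4$ elements.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $b_k=2+7(K-k)$. We choose the inputs so that, for $1\le g\le b_{k-1}$, any $g$ elements of $V_k$ have at least $2g+6$ inputs in total. This is automatic for $g=1$.

Suppose that the inputs are drawn uniformly at random, one after another. A given set of $g\ge2$ elements fails only if at least $6g-5\ge3g$ of its $8g$ draws repeat an earlier one of these draws. Each draw does so with conditional probability at most $8g/|V_{k-1}|$. Since $|V_k|/|V_{k-1}|^3\le(2^{10}b_0)^{-2}$, the expected number of failing sets in $V_k$ is at most
\[
\sum_{g=2}^{b_{k-1}}\binom{|V_k|}{g}\,2^{8g}\Big(\frac{8g}{|V_{k-1}|}\Big)^{3g}
\le\sum_{g=2}^{b_{k-1}}\Big(\frac{2^{19}g^2}{2^{20}b_0^2}\Big)^g<1.
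\]
The method of conditional expectations finds a good choice deterministically. The conditional failure probability of a set is computed by dynamic programming over the size of the union of its inputs. As $\sum_k2^k(b_k+7)=\Oh(2^K)$, we have $\prod_k(|V_k|+1)^{b_k+7}=\rho^{\Oh(2^K)}$. This bounds both the number of sets to be examined and the number of light sets. A closed set is generated by those of its elements that lie in $V_0$ or have an input outside it, and all of them are needed, so membership in $\cA_\gamma$ is easy to test.

Our choice has the following consequence.
\begin{quote}
$(\dagger)$ If $X\subseteq V_{k-1}$ has size at most $b_{k-1}$ and contains all inputs of $g\ge1$ elements of $V_k$, then $|X|\ge2g+6$. In particular, $g\le|X|-7$ and $g\le|X|/2$.
\end{quote}
(The case $g>b_{k-1}$ cannot occur, as already $b_{k-1}$ elements have more than $b_{k-1}$ inputs.)

For (a), let $a_k=|\cl(Q+y)\cap V_k|$ and $q_k=|(Q+y)\cap V_k|$. Suppose that $\cl(Q+y)$ is not $\gamma$-light, and let $j$ be the lowest violated level. The sets $\cl(Q+y)$ and $\cl(Q)$ differ on level $j$. Since $y\in V_0$, they differ on every lower level too. So for $1\le k\le j$, some element of $V_k$ has all its inputs in $\cl(Q+y)$, and $(\dagger)$ gives $a_k\le q_k+a_{k-1}-7$. As $a_0=q_0$, we get $a_j\le|Q|+1-7j\le\gamma+7(K-j)$, a contradiction.

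For (b), let $A=\cl(Q)$ be $\gamma$-light. By $(\dagger)$, $|A\cap V_k|\le|Q\cap V_k|+|A\cap V_{k-1}|/2$ for $k\ge1$. Summing over the levels gives $|A|\le2|Q|$.
\end{proof}

\subsection{Blocks}

A \emph{block} is a part of a colored instance. It has its own tower, a \emph{marker} feature $\mu$, and a collection of pairwise disjoint nonempty feature sets called \emph{tolls}. There are two kinds of blocks.
\begin{itemize}
\item A \emph{selector} uses the family $\cA=\cA_2$ and has \emph{price} $\pi=7K+2$.
\item A \emph{verifier} uses the family $\cA=\cA_1$ and has price $\pi=7K$. For each $z\in V_K$, it also has a nonempty family $\cC_z$ of feature sets, called \emph{clauses}.
\end{itemize}
Tolls and clauses avoid the tower and the marker of their block. The elements of $V_0$ also serve as colors. All other colors are \emph{foreign} to the block, and there will always be at least one. For each $A\in\cA$, the block contains the following pairs.
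\begin{enumerate}
\item[(P1)] $(A+\mu,\,i)$ for every foreign color $i$.
\item[(P2)] $((A+\mu)\cup X,\,y)$ for every toll $X$ and every $y\in V_0$.
\item[(P3)] $(A+\mu,\,y)$ for every $y\in A\cap V_0$. If the block is a verifier and $A\cap V_K=\{z\}$, this pair is replaced by the pairs $((A+\mu)\cup C,\,y)$ for $C\in\cC_z$.
\end{enumerate}

In any tree, we define the \emph{path of the block} by the following answers. Let $\gamma=\pi-7K$, and start at the root with $Q=\emptyset$. When a feature $x$ of the block's tower is tested, add $x$ to $Q$ if $x\notin\cl(Q)$, $|Q|<\pi$, and $\cl(Q+x)$ is $\gamma$-light. Then answer $1$ iff $x\in\cl(Q)$. Answer $1$ for $\mu$, and answer $0$ for all remaining features. Let $Z$ be the set of these remaining features that are tested on the path.

\begin{lemma}\label{L:block}
Suppose that a tree solves a colored instance containing the block. Then $Z$ meets every toll, and the path of the block has at least $\pi$ tests on the block's tower. If the block is a verifier and there are exactly $\pi$ such tests, then for some $z\in V_K$ the set $Z$ meets every clause of $\cC_z$.
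\end{lemma}
\begin{proof}
Let $Q$ have its final value, so that $\cl(Q)\in\cA_\gamma\subseteq\cA$. A tower feature $x$ is answered $0$ for one of two reasons: either $Q$ has already reached size $\pi$, or no $\gamma$-light set contains $x$ and the current $Q$. Hence $\cl(Q)+\mu$ follows the path. Let $y$ be a color missing at its leaf. By (P1), $y\in V_0$. By (P2), $Z$ meets every toll.

Suppose that $|Q|<\pi$. Then $\cl(Q+y)\in\cA_\gamma$ by Lemma~\ref{L:tower}(a). Only the second reason for an answer $0$ has occurred, so $\cl(Q+y)+\mu$ also follows the path. For a verifier we have $\gamma=0$, so this set avoids $V_K$. For both kinds of blocks, (P3) now brings color $y$ to the leaf, a contradiction. Thus $|Q|=\pi$.

If a verifier has exactly $\pi$ tower tests on its path, then all of them are answered $1$. So $\cl(Q+y)+\mu$ follows the path. Moreover $\cl(Q+y)\in\cA_1$ by Lemma~\ref{L:tower}(a), since $|Q|<1+7K$. As $y$ is missing, (P3) shows that $\cl(Q+y)$ contains some $z\in V_K$ and that $Z$ meets every clause of $\cC_z$.
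\end{proof}

\subsection{The Lower Bound Proofs}

A single verifier is enough to bound the degree of a compression.

\Degree*
\begin{proof}
Take $N$ nonempty 3-CNF formulas over the same $n$ variables, and create one feature for each of the $2n$ literals. Let $\rho=\max\{2,\lceil N^{1/2^K}\rceil\}$. Build one verifier on the tower of Lemma~\ref{L:tower}, with one foreign color. Its tolls are the $n$ pairs of complementary literals. As $|V_K|\ge N$, we can assign a formula to each $z\in V_K$ so that every formula is used. Let $\cC_z$ consist of the clauses of that formula. Put $m=n+7K$.

Suppose that some assignment satisfies the formula of $z$. Test its $n$ true literals in turn. After an answer $1$, the foreign color is missing. If all answers are $0$, then no pair of type (P2) remains, and all remaining pairs of type (P3) omit $z$. The descent from $z$ then names a missing color. So a tree of depth at most $m$ solves the instance.

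Conversely, let a tree of depth at most $m$ solve it. By Lemma~\ref{L:block}, the path of the block tests exactly one literal of each variable and has exactly $7K$ tower tests. By the same lemma, these literals satisfy one of the formulas.

All sets have size at most $14K+8$. For fixed $K$ there are $\Oh(\rho)$ colors, and the construction takes polynomial time. Lemma~\ref{L:colors}(i) gives an equivalent instance of \DTD with $\dm\le28K+18$ and $d=\Oh(nN^{1/2^K})$. Proposition~\ref{P:comp} completes the proof.
\end{proof}

For the running time, we use selectors to make the tree commit to vertices of a graph before any verifier is examined.

\Time*
\begin{proof}
Take an $n$-vertex instance of \textsc{Multicolored Clique} with parts $U_1,\dots,U_k$, where $k\ge2$ and any two parts are joined by at least one edge. Let $\rho=2$, and let $K\ge1$ be minimal with $2^{2^K}\ge n^2$.

\smallskip
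\noindent\emph{Construction.}
We use $L=k+\binom k2$ blocks, with disjoint towers and distinct markers $\mu_1,\dots,\mu_L$. The colors are the elements of their bottom levels. For $a\le k$, block $a$ is a selector, and we identify $U_a$ with a subset of its top level. The remaining blocks are verifiers, one for each pair of parts. In the verifier for $U_i$ and $U_j$, assign to each top element $z$ an edge $uv$ between these parts, using every such edge, and let $\cC_z=\{\{u\},\{v\}\}$.

Put $m=2L+7K$, and let $\pi_a$ be the price of block $a$. The tolls of block $a$ are $\{\mu_1\},\dots,\{\mu_{a-1}\}$, together with $m-2(a-1)-\pi_a\ge0$ singletons of new \emph{padding} features. Block $a$ \emph{owns} its tower features and its padding features.

\smallskip
\noindent\emph{A clique gives a solution of depth at most $m$.}
For a selector $a$, let $x_a$ be the clique vertex in $U_a$. For a verifier $a$, choose a top element $z_a$ whose edge lies in the clique, and let $x_a$ be the first feature tested in the descent from $z_a$. The tree tests $x_1,\mu_1,\dots,x_L,\mu_L$ for as long as the answers are $0$. If all answers are $0$, no pair remains.

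Suppose that the first answer $1$ occurs at $x_a$ or $\mu_a$. Test the padding features of block $a$. After an answer $1$, all colors foreign to block $a$ are missing. So assume that all these answers are $0$. Pairs of type (P1) from other blocks contain neither $x_a$ nor $\mu_a$, and all tolls of block $a$ have been answered $0$. Hence the only remaining pairs with a color from the bottom level of block $a$ are its own pairs of type (P3). It suffices to name a bottom element that they all omit. We have $\pi_a$ tests for this, counting those already spent on $x_a$ and $\mu_a$.

Let block $a$ be a selector. If $x_a$ was answered $0$, descend from $x_a$. If it was answered $1$, then $\mu_a$ was not tested, and we test a second top element. Either that element is omitted or, by $2$-lightness, any third top element is. Descend from the omitted element. In both cases we use at most $2+7K$ tests.

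Let block $a$ be a verifier. Both ends of the edge of $z_a$ were answered $0$, so its remaining pairs of type (P3) omit $z_a$. If $x_a$ was answered $1$, continue the descent from $z_a$, with at most $7K$ tests in total. Otherwise descend from $x_a$, with at most $2+7(K-1)$ tests in total.

\smallskip
\noindent\emph{A solution of depth at most $m$ gives a clique.}
Call a test \emph{wasted} for block $a$ if its feature lies neither in the tower nor in a toll of that block. Block $a$ has $m-(a-1)-\pi_a$ tolls. By Lemma~\ref{L:block}, its path therefore has at most $a-1$ wasted tests.

Consider the \emph{zero path}, on which all answers are $0$. We find features $x_1,\dots,x_L$, with $x_a$ owned by block $a$, such that for each $a$ some initial segment of the zero path tests exactly $x_1,\dots,x_a$, apart from markers $\mu_b$ with $b<a$. Suppose that this holds for $a-1$, where the segment for $0$ is empty. The path of block $a$ starts with that segment, and its tests on $x_1,\dots,x_{a-1}$ are wasted. So it has no other wasted test. Let $x_a$ be the first feature owned by block $a$ that it tests; one exists by Lemma~\ref{L:block}. Between the segment and $x_a$, the path tests only markers $\mu_b$ with $b<a$, and these are answered $0$. This gives the segment for $a$.

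Now let block $a$ be the verifier for $U_i$ and $U_j$. Its path has exactly $a-1$ wasted tests, and hence exactly $\pi_a$ tower tests. Its set $Z$ consists of $x_1,\dots,x_{a-1}$ and its toll features. By Lemma~\ref{L:block}, $Z$ contains both ends of an edge between $U_i$ and $U_j$. These ends are owned by blocks $i$ and $j$, so they are $x_i$ and $x_j$. Thus $x_1,\dots,x_k$ form a clique.

\smallskip
\noindent\emph{Parameters.}
The sets have size $\Oh(K)$, and there are $c=\Oh(k^2K)$ colors. We have $2^{2^K}\le n^4$ and $(m+1)^c\le2^{\Oh(k^6+K^4)}=2^{\Oh(k^6)}n^{o(1)}$. So Lemma~\ref{L:colors}(ii) produces, in time $2^{\Oh(k^6)}n^{\Oh(1)}$, an equivalent Boolean instance of \DTD with $d+\dm=\Oh(k^2K)$. Once $n$ exceeds a computable function of $k$, the factor $2^{2^{o(d+\dm)}}$ is at most $2^{2^K}\le n^4$. An algorithm as in the statement would therefore put \textsc{Multicolored Clique} in $\mathsf{FPT}$.
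\end{proof}

\section{Incompressibility of \DTS}\label{S:size}

All values in this section are non-negative. We may then assume that each test sends $e$ to its far child iff $e(f)\ge\theta$, for some integer $\theta\ge1$. The \emph{spine} of a tree is the path followed by the zero vector.

\subsection{Forcing a Simple Tree}

A \DT is \emph{simple} if, for each test $v$ on its spine, the far subtree of $v$ tests only the feature of $v$. A random restriction argument allows us to consider simple trees only.

\begin{lemma}\label{L:blowup}
Let $E$ be a \CI with supports of size at most $w$, let $k\ge1$, and put $m=k^2+k+1$. Define a \CI $\widehat E$ over the features $F\times[m]$ as follows. For each $e\in E$ and each map $\iota\colon\supp(e)\to[m]$, it has an example with the label of $e$, with value $e(f)$ at $(f,\iota(f))$ for $f\in\supp(e)$, and with value $0$ elsewhere. Then $\dm(\widehat E)\le2w$. Moreover, $\widehat E$ has a \DT of size at most $km$ iff $E$ has a simple \DT of size at most $k$.
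\end{lemma}
\begin{proof}
The bound on $\dm$ is immediate. Given a simple tree for $E$, replace each spine test on a feature $f$, together with its far subtree, by $m$ consecutive copies that use $(f,1),\dots,(f,m)$. The result classifies $\widehat E$.

Conversely, let $T$ classify $\widehat E$ with at most $km$ tests. Choose $\iota\colon F\to[m]$ uniformly at random. Bypass all tests on features other than the chosen features $(f,\iota(f))$, and rename $(f,\iota(f))$ to $f$. The resulting tree classifies $E$.

A test $v$ survives iff its own feature and all features in $\far(v)$ are chosen, which has probability at most $1/m$. Call $v$ \emph{mixed} if $\far(v)$ contains a feature other than its own. A mixed test survives with probability at most $1/m^2$. By Markov's inequality, more than $k$ tests survive with probability at most $k/(k+1)$. Some mixed test survives with probability at most $k/m<1/(k+1)$. So for some $\iota$ neither event occurs, and the resulting tree is simple and has size at most $k$.
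\end{proof}

\subsection{Encoding Constraints}

A \emph{list} is a tree in which all tests lie on the spine and no feature is tested twice. We view it as a sequence of \emph{rules} ``if $x\ge\theta(x)$, output this label'', followed by a default label. We put $\theta(x)=\infty$ if $x$ has no rule.

A \emph{system} has variables, each with a level in $\{0,1,2,\dots\}$. The \emph{sign} of a variable is positive if its level is even, and negative otherwise. An assignment $\theta$ gives each variable a value in $\{1,2,\dots\}\cup\{\infty\}$. For $a\ge1$, the \emph{atom} $x[a]$ states that $\theta(x)\le a$. We abbreviate $x[1]$ by $x$. There are two kinds of constraints:
\[
\text{\emph{demands}}\quad y_1[a_1]\vee\dots\vee y_r[a_r],
\qquad\quad
\text{\emph{implications}}\quad x[a]\to y_1[a_1]\vee\dots\vee y_r[a_r].
\]
Here $r\ge1$, and $y_1,\dots,y_r$ are distinct variables of the same level. In an implication, this level is one more than the level of $x$. The sign of a constraint is the sign of its variables $y_i$.

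The \CI of a system has a feature for each variable and one further feature $p$. It has two \emph{base examples}: the zero vector, which is positive, and the unit vector of $p$, which is negative. Each constraint gives one more example, labeled with its sign. This example has value $a_i$ at $y_i$ and, for an implication, value $a$ at $x$. It has $p=1$ if the constraint is a positive demand or a negative implication. All its other values are $0$. No vector receives both labels, since the highest level in the support of such an example determines its label.

\begin{lemma}\label{L:forward}
If a system has a satisfying assignment $\theta$ with $k$ finite values, then its \CI is classified by a list with $k+1$ rules.
\end{lemma}
\begin{proof}
For each $x$ with $\theta(x)<\infty$, take the rule that outputs the sign of $x$ if $x\ge\theta(x)$. Order these rules by decreasing level. Then output negative if $p\ge1$, and positive by default. The base examples are classified correctly. If a constraint has a true atom $y_i[a_i]$, its example is caught by a rule on the level of the $y_i$, which has the right label. Otherwise the constraint is an implication with a false premise. Its example reaches the rule of $p$ and is classified correctly there.
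\end{proof}

A list that classifies the base examples has a positive default, and has a rule that outputs negative if $p\ge1$. In such a list, a variable $x$ is \emph{proper} if it has a rule, that rule outputs the sign of $x$, and, in case $x$ is positive, that rule precedes the rule of $p$.

\begin{lemma}\label{L:backward}
Let a list with thresholds $\theta$ classify the \CI of a system.
\begin{enumerate}
\item[(a)] Every demand has a true atom whose variable is proper.
\item[(b)] If the premise $x[a]$ of an implication is true and $x$ is proper, then some atom $y_i[a_i]$ is true, and the rule of $y_i$ outputs the sign of $y_i$ and precedes the rule of $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
The example of a negative demand has $p=0$, so it must be caught by a negative rule of some $y_i$. The example of a positive demand has $p=1$, so it must be caught by a positive rule of some $y_i$ before it reaches the rule of $p$. This proves (a).

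In (b), the rule of $x$ would misclassify the example of the implication. So an earlier rule catches the example and gives it the right label. This is not the rule of $p$: if $x$ is positive, that rule comes after the rule of $x$, and if $x$ is negative, the example has $p=0$. Hence it is the rule of some $y_i$.
\end{proof}

\subsection{The Compositions}

The first composition selects an instance along a binary tree of implications, an idea used for \textsc{Min Ones} problems by Kratsch and Wahlstr\"om~\cite{KW}. The second may use only few features, so it stores the index of the selected instance in two thresholds.

\Size*
\begin{proof}
In both parts we repeat inputs so that their number is $N=2^\ell$.

\smallskip
(i) Take instances $(G_\sigma,k)$ of \textsc{Vertex Cover} on disjoint vertex sets, indexed by $\sigma\in\{0,1\}^\ell$. For each binary string $\sigma$ of length at most $\ell$, create a variable $x_\sigma$ of level $|\sigma|$. Every vertex is a variable of level $\ell+1$. There is one demand, $x_\epsilon$, where $\epsilon$ is the empty string. The implications are
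\[
x_\sigma\to x_{\sigma0}\vee x_{\sigma1}\quad(|\sigma|<\ell),
\qquad\qquad
x_\sigma\to u\vee v\quad(|\sigma|=\ell,\ uv\text{ an edge of }G_\sigma).
\]
The \CI $E$ of this system is Boolean and has supports of size at most $4$. Let $k'=k+\ell+2$.

If $G_\sigma$ has a vertex cover of size at most $k$, assign $1$ to its vertices and to the variables of the $\ell+1$ prefixes of $\sigma$, and assign $\infty$ to all other variables. Lemma~\ref{L:forward} gives a simple tree of size at most $k'$.

Conversely, on Boolean data a simple tree becomes a list once redundant tests are removed. Consider a list for $E$ with at most $k'$ rules. By Lemma~\ref{L:backward}(a), $x_\epsilon$ is proper, so its rule precedes the rule of $p$. Repeated use of Lemma~\ref{L:backward}(b) gives a string $\sigma$ of length $\ell$ such that the variables of all its prefixes have rules before that of $p$ and are proper. One more use shows that every edge of $G_\sigma$ has an end with a rule. At most $k$ rules are left for vertices, so $G_\sigma$ has a vertex cover of size at most $k$.

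Lemma~\ref{L:blowup} now gives an OR-cross-composition into Boolean instances with $\dm\le8$ and $s=\Oh((k+\ell)^3)$.

\smallskip
(ii) Take 3-CNF formulas $\varphi_0,\dots,\varphi_{N-1}$ over the same $n$ variables. The system has variables $f_j,g_j$ for $0\le j\le\ell$ and $b_j,\bar b_j$ for $0\le j<\ell$, those with index $j$ having level $\ell+1-j$. The $2n$ literals are variables of level $1$. In the constraints below, an atom $x[a]$ with $a\le0$ is false and is left out.

For $0\le j<\ell$ and $a\in[N]$, we have the implications
\begin{align*}
f_{j+1}[a]&\to f_j[a], & f_{j+1}[a]&\to\bar b_j\vee f_j[a-2^j],\\
g_{j+1}[a]&\to g_j[a], & g_{j+1}[a]&\to b_j\vee g_j[a-2^j].
\end{align*}
The \emph{basic demands} are $f_j[N]$ and $g_j[N]$ for $0\le j\le\ell$, $b_j\vee\bar b_j$ for $0\le j<\ell$, and $u\vee\bar u$ for each pair of complementary literals. Finally, each clause $C$ of each $\varphi_i$ gives the demand
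\begin{equation}\label{eq:clause}
f_\ell[i]\ \vee\ g_\ell[N-1-i]\ \vee\ \bigvee_{u\in C}u.
\end{equation}
The \CI $E$ of this system has $\Oh(n+\ell)$ features and supports of size at most $5$. Let $k'=3\ell+n+3$, which is one more than the number of basic demands.

Suppose that $\varphi_i$ is satisfiable, and write $i=\sum_{j<\ell}\beta_j2^j$ with $\beta_j\in\{0,1\}$. Assign $1$ to the true literals of a satisfying assignment, to $b_j$ if $\beta_j=1$, and to $\bar b_j$ if $\beta_j=0$. Assign $\infty$ to their complements. Let
\[
\theta(f_j)=1+\sum_{r<j}\beta_r2^r,\qquad\theta(g_j)=1+\sum_{r<j}(1-\beta_r)2^r.
\]
The implications and the basic demands hold. We have $\theta(f_\ell)=i+1$ and $\theta(g_\ell)=N-i$. So the demands~\eqref{eq:clause} of $\varphi_{i'}$ hold by their first atom if $i'>i$, by their second atom if $i'<i$, and by a literal if $i'=i$. Lemma~\ref{L:forward} gives a simple tree of size $k'$.

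Conversely, let a simple tree of size at most $k'$ classify $E$. It tests $p$. It also tests a variable of each basic demand, because the example of that demand differs only on those variables from the base example of the opposite label. The basic demands have disjoint sets of variables, so this accounts for all $k'$ tests. Hence no feature is tested twice, and the tree is a list. By Lemma~\ref{L:backward}(a), every tested variable is proper. By both parts of that lemma, the thresholds $\theta$ then satisfy the whole system. Exactly one atom of each basic demand is true.

Let $\beta_j=1$ if $b_j$ is true and $\beta_j=0$ otherwise, and let $i=\sum_{j<\ell}\beta_j2^j$. The implications for $a=\theta(f_{j+1})\le N$ and for $a=\theta(g_{j+1})\le N$ give
\[
\theta(f_{j+1})\ge\theta(f_j)+\beta_j2^j,\qquad\theta(g_{j+1})\ge\theta(g_j)+(1-\beta_j)2^j.
\]
Thus $\theta(f_\ell)\ge i+1$ and $\theta(g_\ell)\ge N-i$. The first two atoms of~\eqref{eq:clause} are therefore false for $\varphi_i$, so the true literals satisfy $\varphi_i$.

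Lemma~\ref{L:blowup} gives an OR-cross-composition with $\dm\le10$ and $s+|F|=\Oh((n+\ell)^3)$. Both parts now follow from Proposition~\ref{P:comp}.
\end{proof}

\section{Conclusion}

Size and depth are often treated as interchangeable objectives in the parameterized study of decision trees. Our results separate them in both directions, already on Boolean data. For constant $\dm$, depth admits a polynomial kernel and size does not. When $\dm$ is part of the parameter, size can be optimized in time $(\dm\log s)^{\Oh(s)}$ times a polynomial~\cite{Witty}, whereas depth needs a double-exponential dependence.

We have determined the degree of the best kernel for \DTD up to the base of the exponential, and we have not optimized that base or the constants in Theorem~\ref{th:size}. The parameter $\Dm$ cannot be dropped from the kernel, by the lower bound of~\cite{GZ}. It may still be possible to drop it from the running time.

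\begin{question}
For fixed $\dm$ and unbounded domains, can \DTD be solved in time $2^{d^{\Oh(1)}}\cdot\|E\|^{\Oh(1)}$?
\end{question}

Our lower bounds for size use OR-compositions, which do not exclude reductions to many small instances.

\begin{question}
For fixed $\dm$, does \DTS on Boolean instances have a polynomial Turing kernel parameterized by $s$?
\end{question}

\end{document}
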